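\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\TV}{TV}

\title{When does a sampled trajectory determine a heterogeneous medium?\\ Identifiability of random coefficient autoregressive and Langevin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Gaussian diffusion is often described by a linear Langevin equation whose damping rate and noise intensity are stationary random processes. Its regular samples form a first-order autoregression with hidden random coefficients. We ask whether the law of one sampled coordinate determines the joint law of these coefficients, assuming nothing about their memory. For media with states in a prescribed compact subset of $(0,\infty)^2$, it does if and only if the damping or the temperature is constant on that set, whatever the sampling time. For autoregressions with coefficients in a compact subset of $(0,1)\times(0,\infty)$ with connected complement, it does if and only if the set has empty interior. Under a density and moment condition, which the squared Ornstein--Uhlenbeck diffusivity satisfies, a model with constant damping has exactly the same sampled law as an autoregression with random damping of strictly larger mean. In the identifiable classes we obtain a consistent estimator from one ergodic trajectory. A second coordinate driven by the same medium, or a continuous record of a medium with compact state set, removes the ambiguity.
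\end{abstract}

\section{Introduction}

Tracers in many complex fluids combine a linear mean-squared displacement with a non-Gaussian displacement distribution \cite{wang}. The usual explanation is a heterogeneous environment, represented by random parameters that are either frozen, as in superstatistics \cite{beck}, or evolving, as in diffusing diffusivity \cite{chubynsky,chechkin}. \'Sl\c{e}zak, Burnecki and Metzler \cite{source} showed that a Langevin equation with random damping and noise intensity becomes, after sampling, exactly a random coefficient autoregressive (rcAR) process. They developed tools for detecting the randomness and singled out the estimation of the hidden coefficients as an important challenge.

Estimation presupposes that the information is present. Suppose that an infinitely long trajectory has been recorded, so that every multi-time statistic is known. Is the law of the coefficients then determined? In particular, can changes of the damping be separated from changes of the noise? A parallel question, drifting coefficients versus drifting volatility, is familiar in economics \cite{cogley}.

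Earlier answers concern more restricted settings. Lanoisel\'ee \emph{et al} \cite{lanoiselee} distinguished pure temperature fluctuations from pure friction fluctuations for a Cox--Ingersoll--Ross diffusivity; see also \cite{uneyama}. Independent coefficients lead to random coefficient regression \cite{beran}. Balsells-Rodas, Wang and Li \cite{balsells} allow an arbitrary switching law, but only finitely many regimes. Gassiat, Le Corff and Leh\'ericy \cite{gassiat} allow a continuum of hidden states, but these enter additively. Static normal mixtures are not identifiable in general \cite{teicher}, although they are under structural conditions \cite{bruni}. We know of no answer for the situation produced by the Langevin equation, in which the coefficients have both a continuum of values and arbitrary memory.

Here we answer the question for one sampled coordinate. Among compact sets of admissible states, identification holds exactly for those with constant damping or constant temperature. For the rcAR model we obtain a topological criterion, which is sharp for compact coefficient sets with connected complement. The failure of identification reaches standard models: with constant damping and the diffusivity of \cite{chechkin}, the samples can be reproduced exactly by an rcAR process with a different mean damping. This differs from the known link between random coefficients and conditional heteroscedasticity \cite{tsay}, where the variance is fed back from past observations. In both of our representations the coefficients are independent of the driving noise.

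Section 2 describes the model and states the results. Section 3 proves uniqueness. Section 4 constructs continuous-time media that sampling cannot separate, and section 5 constructs the imitation of diffusing diffusivity. Section 6 treats estimation and richer measurements, and section 7 discusses the scope of the results. An appendix contains an auxiliary decomposition and verifies the examples.

\section{Heterogeneous media and their sampled trajectories}

\subsection{Langevin and autoregressive models}

By a \emph{medium} we mean a stationary measurable process $(\Lambda(t),D(t))_{t\in\R}$ with values in a compact set $M\subset(0,\infty)^2$. The velocity of a free particle, or the position of an overdamped trapped one, is the stationary solution of
\begin{equation}
\dd V(t)=-\Lambda(t)V(t)\,\dd t+\sqrt{D(t)}\,\dd B(t),
\end{equation}
where the Brownian motion $B$ is independent of the medium. We call $T=D/(2\Lambda)$ the temperature. As shown in \cite{source}, the samples $V_k=V(k\Delta t)$ obey
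\begin{equation}\label{rcar}
V_k=\Phi_kV_{k-1}+\Theta_kW_k,
\end{equation}
where the $W_k$ are i.i.d.\ standard normal and independent of the coefficients
\begin{equation}\label{coef}
\Phi_k=\e^{-\int_{(k-1)\Delta t}^{k\Delta t}\Lambda},\qquad
\Theta_k^2=\int_{(k-1)\Delta t}^{k\Delta t}D(t)\,\e^{-2\int_t^{k\Delta t}\Lambda}\,\dd t .
\end{equation}
The interval between two consecutive samples is a \emph{frame}.

More generally, a \emph{coefficient sequence} is any stationary sequence $E_k=(\Phi_k,\Theta_k^2)$ in $(0,1)\times(0,\infty)$, independent of $W$, with $\Phi_k$ bounded away from $1$ and $\E\Theta_0^2<\infty$. Its \emph{trajectory} is the stationary solution
\begin{equation}\label{series}
V_k=\sum_{i\ge0}\Phi_k\cdots\Phi_{k-i+1}\Theta_{k-i}W_{k-i}.
\end{equation}
Its \emph{mean damping} is $-\E\ln\Phi_0/\Delta t$, which for a medium equals $\E\Lambda(0)$.

Let $g_s$ be the centred normal density of variance $s$, and let $S^2=\E[V_0^2\,|\,E]$. The density of $(V_0,\dots,V_n)$ is
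\begin{equation}\label{density}
\E\Big[g_{S^2}(v_0)\prod_{k=1}^ng_{\Theta_k^2}(v_k-\Phi_kv_{k-1})\Big].
\end{equation}
Thus the law of $(E_k)$ is the most that the samples could reveal. A class of media or coefficient sequences is \emph{identifiable} if, within it, the law of $(V_k)$ determines the law of the whole sequence $(E_k)$. The letter $C$ denotes constants that may change from line to line.

\subsection{Main results}

\begin{theorem}\label{t1}
Let $\Delta t>0$ and let $M\subset(0,\infty)^2$ be compact. The class of all media with values in $M$ is identifiable if and only if the damping rate is constant on $M$ or the temperature is constant on $M$. Otherwise identification already fails for two-state media with ergodic sampled trajectories.
\end{theorem}

Call a compact set $K\subset\R^2$ \emph{thin} if $K=\partial\Omega$, where $\Omega$ is the unbounded component of $\R^2\setminus K$.

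\begin{theorem}\label{t2}
Let $K\subset(0,1)\times(0,\infty)$ be compact.
\begin{itemize}
\item[(i)] If $K$ is thin, the class of all coefficient sequences with values in $K$ is identifiable.
\item[(ii)] If $K$ has an interior point, this class contains two ergodic sequences with the same trajectory law and different mean damping.
\end{itemize}
In particular, if $\R^2\setminus K$ is connected, the class is identifiable if and only if $K$ has empty interior.
\end{theorem}

Every Jordan arc or curve is thin. So is every compact set that meets each vertical line at most twice, since each of its points is the end of a vertical ray in the complement. This applies to the union of two graphs. Consequently, the sequences obeying a relation $\Theta_k=f(\Phi_k)$, with $f$ positive and continuous on a compact subset of $(0,1)$, form an identifiable class \emph{even when $f$ is unknown}.

The third theorem concerns constant damping. Write $\TV(p)$ for the total variation of a function $p$ on $\R$. We use the following condition.

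\medskip
\noindent\textbf{(H)} $\E\Theta_0^2<\infty$ and $\E|\ln\Theta_0|<\infty$. There is a stationary ergodic sequence $(\Xi_k)$ in a standard Borel space, given which the $\ln\Theta_k$ are independent with densities $p(\cdot\,|\,\Xi_k)$, and $\E\ln^+\TV(p(\cdot\,|\,\Xi_0))<\infty$.
\medskip

Condition (H) holds for i.i.d.\ gamma variances, which include the case of Laplace innovations. It also holds for \eqref{coef} when $\Lambda$ is constant and $D$ is the squared norm of a stationary Ornstein--Uhlenbeck vector, as in \cite{chechkin}. Both facts are checked in the appendix.

\begin{theorem}\label{t3}
Let $\Phi_k\equiv\phi\in(0,1)$, let $(\Theta_k)$ satisfy (H), and let $\varepsilon>0$. On an extended probability space, the trajectory $V$ also satisfies
\[
V_k=\Phi_k'V_{k-1}+\Theta_k'W_k',
\]
where $(\Phi_k',\Theta_k'^2)$ is an ergodic coefficient sequence, $W'$ is standard Gaussian white noise independent of it, and
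\[
|\Phi_k'-\phi|\le\varepsilon,\qquad|\Theta_k'/\Theta_k-1|\le\varepsilon,\qquad\E\ln\Phi_0'<\ln\phi .
\]
\end{theorem}

The new coefficient $\Phi'_k$ is not constant, because a constant one would equal the lag-one autocorrelation $\phi$. Theorem \ref{t2}(ii) follows from theorem \ref{t3} by taking $\ln\Theta_k$ i.i.d.\ uniform on a short interval and $\varepsilon$ small.

\section{Thin sets of coefficients}

\subsection{Removing the last frame}

We remove the factors of \eqref{density} one at a time, as is done for finitely many regimes in \cite{balsells}. For a fixed value of $v_{n-1}$, the last factor need not identify its mixing measure. For example, if $K$ is the boundary of a rectangle, a normal law from the top side is a mixture of laws from the other three sides. The missing information comes from the dependence on $v_{n-1}$, which is entire and of Gaussian growth.

\begin{lemma}\label{key}
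Let $K\subset(0,1)\times(0,\infty)$ be thin and let $\mu$ be a finite positive measure on $K$. Let $\sigma_v$, $v\in\mathbb C$, be complex measures, real for real $v$, with $|\sigma_v|\le\e^{C|v|^2}\mu$. Suppose that $\int f\,\dd\sigma_v$ is entire in $v$ for every bounded Borel $f$. If
\begin{equation}\label{annih}
\int g_s(y-\phi v)\,\sigma_v(\dd\phi,\dd s)=0\qquad\text{for all }y,v\in\R,
\end{equation}
then $\sigma_v=0$ for all $v$.
\end{lemma}

\begin{proof}[Proof of theorem \ref{t2}(i)]
Take two sequences with the same trajectory law, and let $\sigma$ be the difference of their laws of $(S^2,E_1,\dots,E_n)$. The product in \eqref{density} has zero $\sigma$-integral for all $v_0,\dots,v_n$.

Fix $v_0,\dots,v_{n-2}$ and put $v=v_{n-1}$. Multiply $\sigma$ by all factors but the last, and let $\sigma_v$ be the image of this measure under $E_n$. All variances are bounded away from zero, so lemma \ref{key} applies. Hence the last factor can be replaced by any bounded function $f_n(E_n)$, and the integral remains zero.

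Repeat the argument with the signed measure $f_n(E_n)\sigma$. After $n$ steps and an integration over $v_0$, we obtain $\int\prod_kf_k(E_k)\,\dd\sigma=0$.
\end{proof}

\subsection{Proof of lemma \ref{key}}

We show that the heat potential of $\sigma_v$ vanishes, first in $\Omega$ and then almost everywhere. This plan is modelled on the use of logarithmic potentials in polynomial approximation \cite{carleson}.

\emph{Step 1: a potential with compact support.} The function $F(v,\xi,\eta)=\int\e^{\xi\phi+\eta s}\,\dd\sigma_v$ is entire. Integrating \eqref{annih} against $\e^{ty}$ gives $F(v,tv,t^2/2)=0$ for real, and hence complex, $t$ and $v$. So for $v\eta\ne0$ the quotient
\[
H(v,\xi,\eta)=\frac{F(v,\xi,\eta)}{\xi^2-2v^2\eta}
\]
is entire in $\xi$. Cauchy's formula over large circles in $\xi$ extends it to an entire function on $\mathbb C^3$.

For a monic polynomial $p$ and an entire $H$ one has Malgrange's estimate $|H(\xi)|\le\max_{|\zeta-\xi|=1}|p(\zeta)H(\zeta)|$. (For $\xi=0$, apply the maximum principle to $\zeta^{\deg p}\,\overline{p(1/\bar\zeta)}H(\zeta)$.) Write $H=\sum_nv^nH_n$. This estimate and Cauchy's inequality on $|v|^2=n$ give
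\[
|H_n(\xi,\eta)|\le\frac{C^{n+1}}{\sqrt{n!}}\exp\max_{(\phi,s)\in K}(\phi\operatorname{Re}\xi+s\operatorname{Re}\eta).
\]
By the Paley--Wiener--Schwartz theorem \cite[theorem 7.3.1]{hormander}, an entire function with this bound is the Laplace transform of a distribution $u_n$ supported in the convex hull of $K$. For compactly supported $\psi$ with integrable Fourier transform, $u_n*\psi$ is continuous and
\begin{equation}\label{weak}
|u_n*\psi|\le C^{n+1}(n!)^{-1/2}\|\widehat\psi\|_1 .
\end{equation}
The distribution $u^v=\sum_nv^nu_n$ solves
\begin{equation}\label{heat}
(\partial_\phi^2+2v^2\partial_s)u^v=\sigma_v .
\end{equation}

\emph{Step 2: analyticity off $K$.} On $\R^2\setminus K$, equation \eqref{heat} reads
\begin{equation}\label{rec}
\partial_\phi^2u_n=-2\partial_su_{n-2},\qquad u_{-1}=u_{-2}=0 .
\end{equation}
Thus $u_n$ is locally a polynomial in $\phi$ of degree at most $n+1$. We claim that it is continuous and that, locally uniformly off $K$,
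\begin{equation}\label{strong}
|u_n|\le C^{n+1}(n!)^{-1/2}.
\end{equation}

Take a smooth function $k$ of integral one and small support around zero. Put
\[
k_n(x)=\sum_{i=1}^{n+2}(-1)^{i-1}\binom{n+2}{i}\frac{n+2}{i}\,k\Big(\frac{(n+2)x}{i}\Big).
\]
Convolution with $k_n$ fixes polynomials of degree at most $n+1$, since their differences of order $n+2$ vanish. The Fourier transforms of $k_n$ and $k_n^{(4)}$ have $L^1$ norms at most $C^{n+1}$. Let $\psi_1(s)$ be $\max(s,0)$ times a smooth cutoff of small support, equal to one near zero. Then $\delta_0=\psi_0+\psi_1''$ with $\psi_0$ smooth. By \eqref{rec}, away from $K$,
\[
u_n=u_n*(k_n\otimes\psi_0)+\tfrac14\,u_{n+4}*(k_n^{(4)}\otimes\psi_1).
\]
The claim now follows from \eqref{weak}.

By Bernstein's lemma, a polynomial of degree $N$ bounded by one on an interval is bounded by $C^N$ on any fixed compact subset of $\mathbb C$. So \eqref{strong} extends to complex $\phi$. Equation \eqref{rec} and Cauchy's inequality give
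\[
|\partial_s^ju_n|=2^{-j}|\partial_\phi^{2j}u_{n+2j}|\le C^{n+j+1}\frac{(2j)!}{\sqrt{(n+2j)!}}\le C^{n+j+1}2^jj! .
\]
Each $u_n$ is therefore real analytic off $K$. Having compact support, it vanishes on $\Omega$.

\emph{Step 3: regular levels.} Call a level $s$ \emph{regular} if
\begin{itemize}
\item[(a)] $\int_{s'>s}(s'-s)^{-1/2}\mu(\dd\phi',\dd s')<\infty$;
\item[(b)] for each $(\phi,s)\in K$ there are points $(\phi_i,s+t_i)\in K$ with $0<t_i\to0$ and $(\phi_i-\phi)^2\le t_i$.
\end{itemize}
Almost every level satisfies (a), by Fubini's theorem. For (b), consider the points of $K$ that have no such neighbour with $0<t<\delta$. Any two of them in a horizontal strip of height less than $\delta$ satisfy $|s-s'|\le(\phi-\phi')^2$. Cutting $0<\phi<1$ into $N$ equal parts covers their levels by $N$ intervals of length $N^{-2}$. These levels thus form a null set. Taking countably many strips and values of $\delta$ shows that almost every level is regular.

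\emph{Step 4: vanishing on $K$.} Fix $v>0$ and define
\[
G^\pm(\phi,s)=\int_{s'>s}g_{(s'-s)/v^2}(\phi'-\phi)\,\sigma_v^\pm(\dd\phi',\dd s'),\qquad G=G^+-G^- .
\]
Since $u^v$ has compact support, convolving \eqref{heat} with the fundamental solution gives $G=-2v^2u^v$. This holds as distributions, and pointwise off $K$. In particular $G=0$ on $\Omega$. On a regular level, $G(\cdot,s)$ is finite and continuous by (a).

Let $p\in K$ lie on a regular level, and put $X_t=p+(B_t/v,t)$ for a Brownian motion $B$. The processes $G^\pm(X_t)$ are nonnegative supermartingales, so they have limits as $t\downarrow0$ through the rationals. By lower semicontinuity these limits are at least $G^\pm(p)$. By Fatou's lemma their means are at most $G^\pm(p)$. Hence $G(X_t)\to G(p)$ almost surely along the rationals.

Let $B'$ be an independent copy of $B$, and take $(\phi_i,t_i)$ from (b). The event
\[
B_{t_i}<-v\sqrt{t_i},\qquad B'_{t_i}>v\sqrt{t_i},\qquad B_{2t_i}>B'_{2t_i}
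\]
has a positive probability that does not depend on $i$. On it, the two space-time paths up to time $2t_i$ enclose a bounded open region containing $(\phi_i,s+t_i)$. This point lies in $\partial\Omega$, so the region meets $\Omega$. As $\Omega$ is connected and unbounded, one of the paths meets $\Omega$.

Therefore, with positive probability, $X_t$ lies in the open set $\Omega$ at arbitrarily small positive rational times. It follows that $G(p)=0$.

\emph{Step 5: bounded components.} Let $O=\R^2\setminus(K\cup\Omega)$. Let $I$ be a component interval of the section of $O$ at a regular level $s$. Its endpoints belong to $K$. By \eqref{strong} and Bernstein's lemma, the series of polynomials $\sum_nv^nu_n(\cdot,s)$ converges uniformly on $\overline I$. By step 4 its sum vanishes at both endpoints for all $v>0$. So each of the polynomials vanishes there.

If $u_{n-2}=0$ on $O$, then $u_n(\cdot,s)$ is affine on $I$ by \eqref{rec}, and hence zero. Continuity gives $u_n=0$ on $O$. By induction, $G=0$ on $O$.

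We have shown that $G=0$ on every regular level. Equation \eqref{heat} gives $\sigma_v=0$ for $v>0$, and analyticity extends this to all $v$. \qed

\section{Media that sampling cannot separate}

We now prove theorem \ref{t1}. If $\Lambda$ is constant on $M$, the coefficients lie on a compact vertical segment. If $T$ is constant, \eqref{coef} gives $\Theta_k^2=T(1-\Phi_k^2)$, a compact arc of a parabola. Both sets are thin, so theorem \ref{t2}(i) applies.

Suppose that neither is constant. Then $M$ contains two states with $\lambda_1\ne\lambda_2$ and $T_1\ne T_2$. Indeed, take two states with different damping. If their temperatures agree, pair a state of another temperature with whichever of the two differs from it in damping.

Set $\Delta t=1$. Our media will rest in state 1 and make short pulses into state 2. Since a stationary medium is not synchronised with the sampling, the construction has to work for every sampling phase.

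\subsection{An invisible perturbation of three pulses}

A \emph{triplet} consists of the pulses $[j+e_j-l_j,\,j+e_j]$, $j=1,2,3$, where $0<l_j<e_j<1/4$. Let the samples be taken at $\vartheta+\mathbb Z$ with $1/4\le\vartheta\le1$. Then pulse $j$ lies inside the frame ending at $j+\vartheta$. By \eqref{coef}, this frame has coefficients
\begin{equation}\label{pulse}
\phi_j=\e^{-\lambda_1-(\lambda_2-\lambda_1)l_j},\qquad s_j=T_1(1-\phi_j^2)+y\beta_j,
\end{equation}
where $y=\e^{-2\lambda_1\vartheta}$ and $\beta_j=(T_2-T_1)\e^{2\lambda_1e_j}(1-\e^{-2\lambda_2l_j})$. The vector $\omega=(\phi_j,\beta_j)_{j\le3}$ parametrises the triplets bijectively by an open subset of $\R^6$. The three frames contribute to \eqref{density} the factor
\[
f(\omega;v_0,\dots,v_3,y)=\prod_{j=1}^3g_{s_j}(v_j-\phi_jv_{j-1}).
\]

There are six parameters and only five other variables. We exploit this by a dimension count of the kind used for holonomic functions \cite{lipshitz}. Induction on $|\gamma|$ shows that, for $|\gamma|\le N$,
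\[
(s_1s_2s_3)^{2N}\,\partial_\omega^\gamma f/f
\]
is a polynomial in $(\omega,v_0,\dots,v_3,y)$ of degree at most $CN$. Over the field of rational functions of $\omega$, these $\binom{N+6}{6}$ polynomials lie in a space of dimension $O(N^5)$. For large $N$ they are dependent. Clearing denominators gives a nonzero operator $\mathcal L=\sum_\gamma a_\gamma(\omega)\partial_\omega^\gamma$, with polynomial coefficients, such that $\mathcal Lf=0$ identically.

Choose a test function $\psi$ on the parameter set with $\mathcal L^*\psi\ne0$, and put $\sigma=\mathcal L^*\psi\,\dd\omega$. Then
\begin{equation}\label{invisible}
\int f\,\dd\sigma=0\qquad\text{for all }v_0,\dots,v_3\text{ and all }\vartheta\in[1/4,1].
\end{equation}
Integration over $v_1,v_2,v_3$ shows that $\sigma$ has total mass zero. After rescaling, $\sigma=\mu_+-\mu_-$ for two distinct probability measures.

\subsection{Two stationary media}

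A \emph{block} consists of a marker pulse on $[-5,-2]$, one triplet, and a second triplet translated by $13/2$. Repeat independent blocks with an irrational spacing $P>16$, and shift the whole pattern by an independent uniform variable on $[0,P]$. For the law of the two triplets in a block, use
\[
\tfrac12(\mu_+\otimes\mu_++\mu_-\otimes\mu_-)\quad\text{in medium I},\qquad
\tfrac12(\mu_+\otimes\mu_-+\mu_-\otimes\mu_+)\quad\text{in medium II}.
\]
The difference of these laws is $\frac12\sigma\otimes\sigma$.

Both media are stationary. They are factors of a suspension flow of constant height $P$ over a Bernoulli shift, whose eigenfrequencies are the multiples of $1/P$. Since $P$ is irrational, the time-one map is ergodic. So are the sampled trajectories.

\emph{The trajectory laws agree.} Condition on the shift. In each block, at least one triplet has its sampling phase in $[1/4,1]$. Start the trajectory from zero at a sample inside a marker, and consider its density up to a sample inside a later marker. Replacing the law of one block changes this density by an integral against $\frac12\sigma\otimes\sigma$. The triplet just mentioned enters only through $f$, so the integral vanishes by \eqref{invisible}. Replace the blocks one by one, and then let the starting time tend to $-\infty$.

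\emph{The coefficient laws differ.} The value $\Phi_k$ gives the time spent in state 2 during frame $k$. Consider the event that this time is $1$ in frame 0 and is some $u\in(0,1/4)$ in frame 1. It says that a marker ends a time $u$ after the start of frame 1. It depends only on the shift and has positive probability. On this event the phase is $\vartheta=1-u$, and \eqref{pulse} applies to both triplets of that block. Their parameters are therefore a fixed function of $(E_k)$, and their joint law differs between the two media. This proves theorem \ref{t1}. \qed

\section{Random damping disguised as diffusing diffusivity}

In this section we prove theorem \ref{t3}. We write the density of the trajectory as an average of exponentials of quadratic forms, change the random forms without changing the average, and complete the square. It suffices to treat small $\varepsilon$ and to obtain the two bounds with $C\varepsilon$ in place of $\varepsilon$. Constants depend only on $\phi$.

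Letters $U$, with or without indices, denote independent uniform variables on $[-1,1]$. We put
\[
\sh x=\frac{\sinh x}{x}=\E\e^{xU},\qquad\kappa=\phi^{1/5},\qquad w_i=\tfrac12(1-\kappa)\kappa^i,\qquad z_k=v_k-\phi v_{k-1}.
\]
Let $\nu_{\tau,L}$ be the law of $\tau+L\sum_{i\ge0}w_i(U_i+U_i')$. It is supported in $[\tau-L,\tau+L]$. The next lemma is proved in the appendix.

\begin{lemma}\label{split}
Under (H) there are stationary variables $0<L_k\le\varepsilon\tau_k$, with $\ln L_0$ and $\ln\tau_0$ integrable, which have the following property. Given $\mathcal G=\sigma((\tau_k,L_k)_{k\in\mathbb Z})$, the precisions $\Theta_k^{-2}$ are independent, with laws proportional to $t^{-1/2}\nu_{\tau_k,L_k}(\dd t)$. All these variables can be generated from $\Xi$ and an independent i.i.d.\ sequence by a shift-equivariant rule.
\end{lemma}

Given $\mathcal G$, the innovations $V_k-\phi V_{k-1}$ are thus independent, with densities proportional to
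\begin{equation}\label{innov}
\e^{-\tau_kz^2/2}\prod_{i\ge0}\sh^2(w_iL_kz^2/2).
\end{equation}

\subsection{Exchanging random quadratic forms}

For random quadratic forms, write $q\simeq q'$ if their values have the same law at each fixed argument. This does not force their coefficients to have the same law. The phenomenon underlies \'Asgeirsson's mean value theorem \cite{asgeirsson} and the two mixture representations of the multivariate Student law \cite{shah}. We need a version that passes randomness from $v_{k-1}^2$ on to $v_k^2$.

\begin{lemma}\label{relay}
Let $0<h<1$, $0<r\le h^3\ell$ and $r'=(1-h)r/\phi^2$. There are a random form $q=ax^2+2bxz+cz^2$ and an event $A$, independent of $U$, such that
\[
rU_0x^2+\ell(U_1+U_2)z^2\simeq q+\mathbf 1_A\,r'U(\phi x+z)^2,
\]
with $|a|\le r$, $b^2\le r\ell$, $|c|\le2\ell$ and $\mathrm P(A^c)\le4h/\phi^2$.
\end{lemma}

\begin{proof}
For $X,Z>0$,
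\[
\sh X\sh Z=\frac{\cosh(X+Z)-\cosh(X-Z)}{2XZ}=\int_0^1\sh\sqrt{(X-Z)^2+4uXZ}\,\dd u .
\]
Also $\sh|y|=\E\e^{\omega\cdot y}$ for $y\in\R^3$ and $\omega$ uniform on the unit sphere. Put $\xi=\omega_1$, and let $u$ be independent and uniform on $[0,1]$. Given $\xi$, the variable $\sqrt u\,\omega_2$ is $\sqrt{1-\xi^2}$ times one coordinate of a uniform point of the unit disc. Conditioning on the other coordinate $\zeta$, we can write it as $\rho U_3$, with $\rho=\sqrt{(1-\xi^2)(1-\zeta^2)}$. Here $\E\rho^{-1}=(\pi/2)(4/\pi)=2$. Comparing Laplace transforms gives, for $\alpha,\beta>0$,
\begin{equation}\label{swap}
\alpha U'x^2+\beta U_1z^2\simeq\xi(\alpha x^2-\beta z^2)+2\sqrt{\alpha\beta}\,\rho U_3\,xz .
\end{equation}

The variable $(1-h)U''+hU'$ lies in $[-1,1]$ and has density at most $1/(2(1-h))$. So we may arrange that $U_0$ has this form on an independent event of probability $1-h$. On that event, apply \eqref{swap} with $\alpha=rh$ and $\beta=\ell$, and set aside the term containing $\xi$. Given $(\xi,\rho)$, the coefficient vector $(a,b,c)$ of the remaining form is uniform on the centred box with half-widths
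\[
(1-h)r,\qquad\rho\sqrt{rh\ell},\qquad\ell .
\]
This box contains the possibly empty parallelepiped
\[
\{tr'(\phi^2,\phi,1)+(0,b,c):\ |t|\le1,\ |b|\le\rho\sqrt{rh\ell}-r'\phi,\ |c|\le\ell-r'\}.
\]
Let $A$ be the event that $U_0$ was split and that the vector falls in this parallelepiped. On $A$, the coordinate $t$ is uniform and independent of the others. It supplies the term $r'U(\phi x+z)^2$. In all cases, let $q$ be the rest of the form. The coefficient bounds are immediate, and
\[
\mathrm P(A^c)\le h+\E\frac{r'\phi}{\rho\sqrt{rh\ell}}+\frac{r'}{\ell}\le h+\frac{2h}{\phi}+\frac{h^3}{\phi^2}\le\frac{4h}{\phi^2}.\qedhere
\]
\end{proof}

The original model contains no random term in $v_{k-1}^2$ with which to start. However, each application of lemma \ref{relay} amplifies such a term by nearly $\phi^{-2}$. We can therefore start from a vanishing term in the remote past. Put
\[
h_i=\phi^2w_i/4,\qquad R_n=\tfrac12h_0^3w_0\inf_{i\ge0}\kappa^{-i}L_{n-i}.
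\]
Integrability gives $\ln L_k=o(|k|)$ almost surely. Hence $0<R_n\le L_n$, and clearly $R_{n+1}\le R_n/\kappa$.

Fix $n$, condition on $\mathcal G$, and set
\[
\ell_i=w_iL_{n-i},\qquad r_{-1}=R_n,\qquad r_i=R_n\prod_{j=0}^i\frac{\phi^2}{1-h_j}.
\]
Since $\sum_jh_j\le1/8$, we have $r_i\le2\phi^{2i}R_n\le h_i^3\ell_i$. Begin with the form
\[
r_NUv_{n-N-1}^2+\sum_{i=0}^N\ell_i(U_i+U_i')z_{n-i}^2 .
\]
Apply lemma \ref{relay} successively for $i=N,N-1,\dots,0$, with parameters $(r_i,\ell_i,h_i)$ and $(x,z)=(v_{n-i-1},z_{n-i})$. When its event $A$ occurs, step $i$ produces $r_{i-1}Uv_{n-i}^2$, which is the input of the next step. At the first failure, stop and leave the remaining terms unchanged.

Use the same independent outcomes of the steps for every $N$. Their failure probabilities sum to at most $1/2$, so only finitely many fail. The coefficients therefore stabilise as $N\to\infty$, and we obtain
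\begin{equation}\label{defect}
q^{(n)}(v)\simeq\sum_{i\ge0}w_iL_{n-i}(U_i+U_i')z_{n-i}^2 .
\end{equation}
This holds for every $v$ of subexponential growth, since all coefficients decay exponentially, uniformly in $N$. With probability at least $1/2$ no step fails. In that case $q^{(n)}$ contains a \emph{terminal term} $R_nU^{(n)}v_n^2$, with $U^{(n)}$ independent of the rest of the construction.

\subsection{The new autoregression}

The trajectory $V$ has finite variance and so grows subexponentially. Given $\mathcal G$ and $V$, draw the forms $q^{(n)}$, together with the variables used to construct them, independently for $n\in\mathbb Z$. Use the laws above, reweighted by $\exp(-q^{(n)}(V)/2)$. By \eqref{defect}, the normalising constant at $V=v$ is
\begin{equation}\label{norm}
\prod_{i\ge0}\sh^2(w_iL_{n-i}z_{n-i}^2/2).
\end{equation}
The whole construction is a shift-equivariant function of $\Xi$ and an independent i.i.d.\ sequence. It is therefore stationary and ergodic.

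Collect the terms of $\sum_nq^{(n)}$ as $\sum_k(a_kv_{k-1}^2+2b_kv_{k-1}z_k+c_kz_k^2)$. The terminal term of $q^{(k)}$ is counted in $a_{k+1}$. The step of $q^{(k+i)}$ that acts on frame $k$ has $r_i\le2\phi^{2i}R_{k+i}\le2\kappa^{9i}R_k$. Summing the bounds of lemma \ref{relay} gives
\begin{equation}\label{bounds}
|a_k|\le C_0R_{k-1},\qquad b_k^2\le C_0R_kL_k,\qquad|c_k|\le L_k .
\end{equation}

To complete the square, consider the maps
\[
\mathcal R_k(m)=a_k+\phi^2m-\frac{(b_k+\phi m)^2}{\tau_k+c_k+m},\qquad
\mathcal R_k'(m)=\Big(\phi-\frac{b_k+\phi m}{\tau_k+c_k+m}\Big)^2 .
\]
Since $\phi^2<\kappa$, we can choose $C_1$ with $C_0+(\phi^2C_1+1)/\kappa\le C_1$. Let $|m|\le C_1R_k$. By \eqref{bounds} and $R_k\le L_k\le\varepsilon\tau_k$, the denominator is $\tau_k(1+O(\varepsilon))$, the fraction in $\mathcal R_k$ is $O(\varepsilon)R_k$, and $\mathcal R_k'=\phi^2+O(\varepsilon)$.

For small $\varepsilon$, the map $\mathcal R_k$ is thus an increasing uniform contraction of $[-C_1R_k,C_1R_k]$ into $[-C_1R_{k-1},C_1R_{k-1}]$. As $R_N$ grows subexponentially, the limits
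\[
m_k=\lim_{N\to\infty}\mathcal R_{k+1}\circ\dots\circ\mathcal R_N(0)
\]
exist. They satisfy $m_{k-1}=\mathcal R_k(m_k)$. Define
\begin{equation}\label{new}
\Phi_k'=\frac{\phi(\tau_k+c_k)-b_k}{\tau_k+c_k+m_k},\qquad\Theta_k'^{-2}=\tau_k+c_k+m_k .
\end{equation}
Then $\Phi_k'=\phi+O(\varepsilon)$ and $\Theta_k'/\Theta_k=1+O(\varepsilon)$. Moreover,
\begin{equation}\label{square}
a_kv_{k-1}^2+2b_kv_{k-1}z_k+(\tau_k+c_k)z_k^2=\frac{(v_k-\Phi_k'v_{k-1})^2}{\Theta_k'^2}+m_{k-1}v_{k-1}^2-m_kv_k^2 .
\end{equation}

We must show that $W_k'=(V_k-\Phi_k'V_{k-1})/\Theta_k'$ is standard Gaussian white noise given $\mathcal G$ and all the forms. Fix $N$. Condition on $\mathcal G$, on $(V_k)_{|k|\ge N}$, and on the $q^{(n)}$ with $n\le n_0$, where $n_0\ge N$. The reweighting of the forms with $n\le-N$ does not involve the remaining variables $(V_k)_{|k|<N}$.

By Bayes' formula, the density of these variables is proportional to the product of \eqref{innov} over $-N<k\le N$, multiplied by $\exp(-q^{(n)}/2)$ and divided by \eqref{norm} for each $-N<n\le n_0$. All factors $\sh^2(w_iL_kz_k^2/2)$ with $k+i\le n_0$ cancel. As $n_0\to\infty$, the product of the others lies between $1$ and $\exp(o(1)\sum_kz_k^2)$. The quadratic exponent converges to one that is positive definite in the remaining variables, by \eqref{square}. Dominated convergence and martingale convergence show that, given all the forms, the density is proportional to
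\[
\exp\Big(-\frac12\sum_{-N<k\le N}\frac{(v_k-\Phi_k'v_{k-1})^2}{\Theta_k'^2}\Big).
\]

Thus $(W_k')_{-N<k\le N}$ is a standard Gaussian vector conditioned on the single relation
\[
\sum_ke_kW_k'=d_N,\qquad e_k=\Theta_k'\Phi_{k+1}'\cdots\Phi_N',\qquad d_N=V_N-\Phi'_{-N+1}\cdots\Phi_N'V_{-N}.
\]
Its mean is $d_Ne/|e|^2$ and its covariance is $I-ee^{\mathsf T}/|e|^2$. For fixed $k$, the entry $e_k$ decays exponentially in $N$, whereas $|d_N|$ and $1/|e|\le1/\Theta_N'$ grow subexponentially. So the conditional law of any fixed finite set of the $W_k'$ tends almost surely to the standard Gaussian law. Averaging over $(V_k)_{|k|\ge N}$ proves the assertion.

\subsection{The mean damping increases}

Let $Y_n=\sum_{k=1}^n\ln(\Phi_k'/\phi)$. Computing $\E[V_0V_n]$ in the two representations gives $\E[V_0^2\e^{Y_n}]=\E V_0^2$. Given the new coefficients, the variance of $V_0$ is at least $\Theta_0'^2$. Hence
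\[
\E Y_n^+\le\E[\Theta_0'^2\e^{Y_n}]+\E|\ln\Theta_0'^2|\le\E V_0^2+\E|\ln\Theta_0'^2| .
\]
If $\E\ln\Phi_0'\ge\ln\phi$, then $\E Y_n\ge0$, and so $\sup_n\E|Y_n|<\infty$. We exclude this by Erd\H{o}s's antichain argument \cite{erdos}.

Call $k$ \emph{good} if $q^{(k)}$ has a terminal term, $R_k|U^{(k)}|\ge\gamma\tau_k$, and $R_kV_k^2\le1$. For small $\gamma>0$ this has positive probability, because $V_k$ has a positive density given $\mathcal G$ and reweighting preserves null sets. By ergodicity, the number of good indices in $[1,n]$ tends to infinity.

Condition on $\mathcal G$, on $V$, and on all variables defining the forms except the signs of $U^{(k)}$ at these good indices. The signs are independent, and each value has probability at least $1/(1+\e)>1/4$. We may therefore generate each sign by a fair coin with probability $1/2$ and by another coin otherwise. Condition also on which coins are fair and on the outcomes of the others.

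Changing a sign at $k$ from minus to plus raises $m_k$ by at least $2\gamma\tau_k$. It lowers no earlier $m_j$ and leaves the later ones unchanged. By \eqref{new}, it lowers $Y_n$ by at least $\ln(1+\gamma)$. The sign vectors that put $Y_n$ in a given interval of smaller length thus form an antichain. By Sperner's theorem, with $J$ fair coins this has probability at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}$.

Since $J\to\infty$ in probability, $|Y_n|\to\infty$ in probability. This contradiction proves theorem \ref{t3}. \qed

\section{Statistical analysis}

\subsection{Estimation from one trajectory}

If a class contains both sequences of theorem \ref{t3}, no estimator of the mean damping is consistent throughout it. Neither is any test of constant damping. On a thin set, in contrast, the full law can be estimated. We use the multi-time versions of the characteristic functions that enter the codifference in \cite{source}.

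\begin{proposition}
Let $K\subset(0,1)\times(0,\infty)$ be a known thin set. There is an estimator, based on $V_1,\dots,V_n$, that converges weakly to the law of $(E_k)$ almost surely, for every ergodic coefficient sequence in $K$.
\end{proposition}

\begin{proof}
The stationary laws $\pi$ on $K^{\mathbb Z}$ form a compact metrisable space. Enumerate as $f_j$ the functions $\cos(\theta_1V_1+\dots+\theta_lV_l)$ with rational $\theta_i$. The map $\pi\mapsto(\E_\pi f_j)_j$ is continuous, because \eqref{series} converges in $L^2$ uniformly over $K^{\mathbb Z}$. It is injective by the symmetry of the law of $V$ and theorem \ref{t2}(i). Its inverse is therefore continuous.

Let $\bar f_{j,n}$ be the time average of $f_j$, set to zero if the record is too short. From a fixed countable dense set of laws, choose the first that minimises $\sum_j2^{-j}|\E_\pi f_j-\bar f_{j,n}|$ to within $1/n$. By the ergodic theorem, this criterion tends to zero at the true law, and hence at the chosen one. Continuity of the inverse finishes the proof.
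\end{proof}

\subsection{A second coordinate}

\begin{proposition}
Suppose that two coordinates obey \eqref{rcar} with the same coefficient sequence and independent noises. Then their joint law determines the law of the coefficient sequence.
\end{proposition}

\begin{proof}
Given the coefficients, $(V_0,\dots,V_n)$ is a Gaussian Markov vector. Its precision matrix $Q$ is tridiagonal and determines $E_1,\dots,E_n$. The density of the planar samples $\mathbf v_k$ is a fixed constant times
\[
\E\Big[\det Q\,\exp\Big(-\frac12\sum_{k=0}^nQ_{kk}|\mathbf v_k|^2-\sum_{k=1}^nQ_{k-1,k}\,\mathbf v_{k-1}\cdot\mathbf v_k\Big)\Big].
\]
Lengths and successive angles can be chosen freely, so the $2n+1$ arguments fill an open set. This Laplace transform is finite almost everywhere on that set, hence everywhere on it by convexity. It determines the law of $Q$ weighted by $\det Q$, and thus the law of $Q$.
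\end{proof}

\subsection{Continuous observation}

The obstruction in theorem \ref{t1} is present at every $\Delta t>0$, but it is caused by sampling.

\begin{proposition}
For media with values in a compact subset of $(0,\infty)^2$, the law of the continuous path $V$ determines the law of $(\Lambda,D)$ as a random element of $L^1_{\mathrm{loc}}$.
\end{proposition}

\begin{proof}
The quadratic variation gives $D$, so we may condition on $D$. Divide $[0,t_*]$ into dyadic frames of length $\Delta t$. By \eqref{coef},
\[
\Theta_k^2=\Big(\int_{\mathrm{frame}}D\Big)\Big(1-2\int_{\mathrm{frame}}\Lambda w+O(\Delta t^2)\Big),
\]
where $w(t)$ is the fraction of the frame's integral of $D$ accumulated before $t$. By Lebesgue's differentiation theorem, $w\to1/2$ weakly as $\Delta t\to0$.

Evaluate \eqref{density} along a smooth positive function $f$, and multiply by the known factor $\prod_k(2\pi\int_{\mathrm{frame}}D)^{1/2}$. By dominated convergence, the limit is
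\[
\E\Big[g_{S^2}(f(0))\exp\Big(\frac12\int_0^{t_*}\Lambda-\frac12\int_0^{t_*}\frac{(f'+\Lambda f)^2}{D}\Big)\,\Big|\,D\Big].
\]
Put $F=f^2$. Up to a known factor, this equals $\E[\varpi\exp(-\frac12cF(0)-\frac12\int hF')\,|\,D]$, where
\[
\varpi=\frac1S\,\e^{\frac12\int_0^{t_*}\Lambda},\qquad c=\frac1{S^2}+\int_0^{t_*}\frac{\Lambda^2}{D},\qquad h(t)=\frac{\Lambda(t)}{D(t)}+\int_t^{t_*}\frac{\Lambda^2}{D}.
\]
Positive $F$ form a nonempty open set in each finite-dimensional space of smooth functions containing the constants. So the $\varpi$-weighted law of $(c,h)$ is determined. By Gronwall's inequality, $h$ determines $\Lambda$ almost everywhere, and then $c$ determines $S$. The weight can therefore be removed. Since $t_*$ is arbitrary and the medium is stationary, the claim follows.
\end{proof}

\section{Discussion}

Whether one sampled coordinate determines the hidden coefficients is governed by the states available to the medium. On a thin set no model of their memory is needed. Once damping and temperature can both vary, even between two states, there are stationary media with different coefficient laws that no statistic of the samples can separate. Similarly, a perfect fit of a diffusing diffusivity model satisfying (H) does not establish that the damping is constant. Such a conclusion needs a structural assumption or more data. For an isotropic medium, the joint analysis of two coordinates provides the missing information.

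Several questions remain open. We have not classified the compact sets that have empty interior but are not thin, and theorem \ref{t2} excludes coefficients that approach the boundary of $(0,1)\times(0,\infty)$ or are unbounded. The imitation in theorem \ref{t3} is a discrete-time sequence close to the original one. We have not determined how large the difference in mean damping can be. We give no rate of convergence for the estimator. Finally, the sampled positions of a free particle, which integrate $V$ over each frame, pose a separate inverse problem.

\appendix
\section{Appendix: Decomposition of the noise and examples}

\begin{proof}[Proof of lemma \ref{split}]
A probability density $p$ of bounded variation is a mixture of uniform densities on the component intervals $I$ of its superlevel sets. By the coarea formula, this mixture satisfies
\begin{equation}\label{layer}
\E[1/|I|]=\TV(p)/2 .
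\end{equation}

We first show that the uniform law on an interval $J$ is a mixture of laws $\nu_{\tau,L}$ with $[\tau-L,\tau+L]\subset\overline J$ and $\E\ln(|J|/L)\le C$. By scaling, take $J=[-2,2]$. Let $f$ be the density of the mixture of $\nu_{\tau,1}$ with $\tau$ uniform on $[-1,1]$. Then $f\le\frac12\mathbf 1_J$ and $\TV(f)\le1$. Hence
\[
\tfrac14\mathbf 1_J=\tfrac12f+\tfrac12\tilde f,
\]
where $\tilde f$ is a probability density with $\TV(\tilde f)\le2$. By \eqref{layer}, $\tilde f$ is a mixture of uniform densities on intervals $J'$ with $\E[|J|/|J'|]\le4$. Repeat the construction on $J'$. The number of rounds is geometric with mean two, so Jensen's inequality gives $\E\ln(|J|/L)\le2\ln4$.

Now apply \eqref{layer} to $p(\cdot\,|\,\Xi_k)$, independently for each $k$. Cut the resulting interval into the fewest equal pieces of length at most $\varepsilon/4$, and record the piece containing $\ln\Theta_k$. Given these data, $\Theta_k^{-2}$ has a density proportional to $1/t$ on an interval $J=[t_0,t_1]$ with $t_1\le(1+\varepsilon)t_0$. Condition (H) and Jensen's inequality give $\E\big|\ln|J|\big|<\infty$.

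The density proportional to $t^{-1/2}$ on $J$ has variation at most $4/|J|$. By \eqref{layer} and the decomposition of uniform laws, it is a mixture of laws $\nu_{\tau,L}$ supported in $J$, with $\E\ln(|J|/L)\le C$. Multiply this identity by $t^{-1/2}$ and normalise. We obtain the law of $\Theta_k^{-2}$ as a mixture of the required laws. The mixing weights change by a factor of at most two, so the bound on $\E\ln(|J|/L)$ persists.

Let $(\tau_k,L_k)$ be the label of the component. Then $L_k\le\varepsilon\tau_k$, and both logarithms are integrable. Every step uses only $\Xi_k$ and independent randomness attached to the index $k$.
\end{proof}

\emph{Gamma variances.} If the $\Theta_k^2$ are i.i.d.\ gamma variables, $\ln\Theta_k$ is integrable and has a bounded unimodal density. So (H) holds with $\Xi$ constant.

\emph{Squared Ornstein--Uhlenbeck diffusivity.} Let $\Lambda$ be a positive constant and $D=|Y|^2$, where $Y$ has finitely many independent stationary Ornstein--Uhlenbeck components. Choose a smooth function supported inside one frame, with unit Cameron--Martin norm for the first component. Its translates to the other frames are orthonormal, because this norm is local. The corresponding coordinates $\xi_k$ of $Y$ are i.i.d.\ standard normal and independent of the remainder $Y^0$. By \eqref{coef},
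\[
\Theta_k^2=a(\xi_k-\mu_k)^2+c_k .
\]
Here $a>0$ is a constant, while $\mu_k$ and $c_k\ge0$ depend only on $Y^0$ in frame $k$. The variable $\mu_k$ is Gaussian and $c_k$ is integrable. The moment conditions in (H) follow.

Let $\Xi_k$ consist of $Y^0$ in frame $k$, the sign of $\xi_k-\mu_k$, and $j=\lfloor\log_2|\xi_k-\mu_k|\rfloor$. This sequence is a factor of $Y$ and hence ergodic. Given $\Xi$, the variables $y=|\xi_k-\mu_k|\in[2^j,2^{j+1})$ are independent. Each has a unimodal density $p(y)\le2^{-j}\exp(C(\mu_k^2+4^j))$. The density of $\ln\Theta_k$ at the corresponding point is $p(y)\,(y+c_k/(ay))$. The positive part of the logarithm of its variation is at most
\[
C(1+\mu_k^2+4^j+|j|+\ln^+c_k),
\]
which is integrable. This verifies (H).

\end{document}
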